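# Entropy Rate Estimation for Continuous Markov Chains with a Limited Number of Restarts

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao and Lai estimated the entropy rate of a continuous Markov chain from one trajectory, and traced the difficulty to the lack of repeated samples from any one state. We determine how much can be gained by supplying such samples. The estimator observes $N$ transitions and may adaptively choose the starting state of at most $R$ of them. For transition densities on $[0,1]^d$ that are bounded away from zero and $s$-Hölder with $0<s\le1$, we find the minimax mean square error for every $R\le N$. The bounds match up to constants if $d\ne4s$, and up to a factor $\ln^2N$ if $d=4s$. For Lipschitz densities, $N^{(d+4)/(2d+4)}$ restarts do not improve the rate. If $d\ge5$, unlimited restarts improve it from $N^{-4/(d+2)}$ to $N^{-8/(d+4)}$. If $d=3$, the rate $1/N$ is attainable exactly when $R\gtrsim N^{11/12}$.**

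## I. Introduction

The entropy rate of a Markov chain is the average entropy of the successor of a state. On a finite state space, a trajectory returns to each state many times, and the successors of these visits are independent and identically distributed (i.i.d.). Entropy rate estimation in that setting is studied in [2], [3].

Zhao and Lai [1] point out that this structure is missing for continuous distributions. Their Bin-KL method groups nearby states into bins and applies a nearest neighbor entropy estimator to the successors of each bin. For Lipschitz transition densities bounded away from zero, they bound its mean square error by $N^{-2/(d+2)}\ln^2N$ if $d\le2$ and by $N^{-1/d}$ if $d>2$. They give no lower bound. Bias bounds for nearest neighbor entropy estimators under mixing appear in [4].

In this paper, we ask whether the missing repetitions are an obstacle only to the analysis, or to every estimator. We allow the estimator to restart the chain $R$ times from states of its choice. The case $R=0$ is the problem of [1], and $R=N$ is the simulator model used in planning [10]. Intermediate values describe a system that is cheap to watch but costly to reset.

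We prove a lower bound for all adaptive restart strategies, and construct an estimator that restarts only from states it has already seen. On the cube, for $s$-Hölder transition densities bounded away from zero with $s\le1$, the two bounds agree except for a logarithmic gap at $d=4s$. They show that repetitions are a real resource precisely when $d>2s$. If $d>4s$, unlimited restarts halve the effective dimension. If $2s<d<4s$, there is a range of $R$ in which the trajectory and the restarts together are polynomially more accurate than either alone. The hardest perturbation in that range is coarser than the usual one, and produces a new exponent.

Several ingredients are known. For i.i.d. samples in dimension $d$, the mean square rate $N^{-1}+N^{-8s/(4s+d)}$ for smooth density functionals goes back to [5]–[7]; see [9] for entropy without a lower bound on the density. Our endpoints $R=0$ and $R=N$ have this form in dimensions $2d$ and $d$. We use the random sign perturbations of [5], [15] and Taylor corrections at several resolutions as in [6], [8]. Our allocation of restarts follows the multilevel Monte Carlo idea [12], which [13] applies to information gains when the likelihood can be evaluated. Choosing versus observing the index of a distribution is compared in [11] for discrete testing problems. Our lower bound is related to adaptively estimating the fraction of biased coins in a population [14], but here the information from one bin initially grows quadratically with its sample size. To our knowledge, the tradeoff between $N$ and $R$ has not been determined before.

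## II. Preliminaries

Let $p(x,y)$ be a transition density on $S=[0,1]^d$ with stationary density $\pi$. Write $\phi(t)=t\ln t$ and $\mu(F)=\int\pi(x)F(x,y)\,dx\,dy$. The entropy rate is
$$\bar h=-\mu(\phi(p)).\tag{1}$$

An *$(N,R)$-scheme* first observes an initial state $Y_0$. For $t=1,\dots,N$, it selects a state $X_t$ and observes $Y_t$, whose conditional density given the past is $p(X_t,\cdot)$. A step is *free* if $X_t=Y_{t-1}$. Otherwise it is a *restart*, and $X_t$ may be any randomized function of the past. At most $R$ steps are restarts. The scheme then outputs an estimate $\hat h$.

The *level-$j$ bins* are the $K_j=2^{jd}$ dyadic cubes of side $2^{-j}$, and $B_j(x)$ is the one containing $x$. A level-$j$ histogram is the empirical density on these bins, or on products of two bins for a sample of pairs.

The smoothness $s$ and the constants $L,f_L,f_U$ are those of Assumption 1 below. Put
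$$\gamma=d/s,\qquad a_j=2^{-js},\qquad\text{so that }K_j=a_j^{-\gamma}.$$
Throughout, $N$ is sufficiently large. The constants $c,C$, and those hidden in $\lesssim$, depend only on $d,s,L,f_L$. Norms refer to Lebesgue measure.

## III. Proposed Method

The method expands (1) into terms of different resolutions. Coarse terms are estimated from a free run, and fine terms from restarts. Fix a target accuracy
$$N^{-1/2}\le\epsilon\le\epsilon_0:=\max\{N^{-1/2},N^{-2/(\gamma+2)}\}.$$
Let $\kappa=1/(10\gamma+10)$ and $r=\lceil1/(2\kappa)\rceil$. Let $j_0$ be the largest level with $a_{j_0}\ge N^{-\kappa}$, and put $\delta=a_{j_0}$. Let $J$ be the smallest level with $K_J\ge N\epsilon$. Then $j_0<J$ and $K_J\le N^{1-c}$.

### A. Free Run

From a free run, keep three *blocks* of $\lfloor N/10\rfloor$ consecutive transitions, followed by $\lfloor N/(20\ln^2N)\rfloor$ single transitions. Discard $\lceil\ln^2N\rceil$ steps before each block and each single transition. This takes at most $N/2$ steps.

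Divide the single transitions into *pools* of equal size $n$. Every use of a pool below takes a new one. Only $O((\ln N)^r)$ pools are needed, so $n=N^{1-o(1)}$.

For $j\le J$, a pool can be sorted into *lists* according to the level-$j$ bin of the starting state. We use at most the first $\nu_j=\lfloor f_Ln/(2K_j)\rfloor$ entries of each list. Let $\hat p_j(x,\cdot)$ be the level-$j$ histogram of the $\nu_j$ successors in the list of $B_j(x)$. The *pilot* $\tilde p$ is one copy of $\hat p_{j_0}$, truncated to $[f_L,f_U]$.

### B. Expansion

Let $u=p-\tilde p$ and $w_k=\phi^{(k)}(\tilde p)/k!$. We approximate $-\bar h$ by $\sum_{k=0}^r\mu(w_ku^k)$.

For $j_0\le j\le J$, let $\mathcal F_j$ be generated by $(B_j(x),B_j(y))$. For $j>J$, let it be generated by $(x,B_j(y))$. Define
$$p_j=\mathbb E_\mu[p\mid\mathcal F_j],\qquad p_{j_0-1}=\tilde p,\qquad u_j=p_j-p_{j-1}\quad(j\ge j_0).$$
Then $u=\sum_ju_j$. For $k\ge2$, the quantity $\mu(w_ku^k)$ is therefore the sum of
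$$T_{\mathbf j}=\mu(w_ku_{j_1}\cdots u_{j_k})$$
over all indices $\mathbf j=(j_1,\dots,j_k)$ with entries at least $j_0$. By the martingale property, $T_{\mathbf j}=0$ if the largest entry occurs only once. We discard these indices. For the others, put
$$A=\prod_{l=1}^ka_{j_l},\qquad b=\begin{cases}A,&k=2,\\A/\delta,&k\ge3.\end{cases}$$

An index is *coarse* if $b\ge a_J^2$. It is *fine* if it is not coarse and either $k=2$ and $b>\epsilon$, or $k\ge3$ and $b>\epsilon\delta^{-1/2}$. All remaining indices are dropped. There are $O((\ln N)^r)$ coarse or fine indices.

### C. Coarse Terms

The terms $k=0,1$ are estimated together by the average, over the first block, of
$$w_1(X_t,Y_t)+\int(w_0-w_1\tilde p)(X_t,y)\,dy.\tag{2}$$

For $k=2$, form $\hat v=\hat q-\hat\pi'\tilde p$ from each of the other two blocks. Here $\hat q$ and $\hat\pi'$ are the level-$J$ histograms of the block's transitions and of their starting states. Let $\hat\pi$ be the level-$J$ histogram of the starting states in a pool. The sum of all coarse terms with $k=2$ is estimated by
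$$\hat Q=\int\frac{w_2\,\hat v^{(1)}\hat v^{(2)}}{\max(\hat\pi,f_L/2)}\,dx\,dy.\tag{3}$$

A coarse index with $k\ge3$ has all its entries at most $J$. We estimate its term by
$$\hat T_{\mathbf j}=\int\hat\pi\,w_k\prod_{l=1}^k(\hat p_{j_l}-\hat p_{j_l-1})\,dx\,dy.\tag{4}$$
Each histogram comes from its own pool, and $\hat p_{j_0-1}$ means $\tilde p$.

### D. Fine Terms

For a fine index, let $m=\lceil b^{-1-\gamma/4}\rceil$. One *trial* takes the next starting state $X$ from a pool, which we call the *anchor*. For each $l\le k$ and each $j\in\{j_l,j_l-1\}$, it forms a function $g_{l,j}$ as follows.

- If $j=j_0-1$, set $g_{l,j}=\tilde p(X,\cdot)$.
- If $j_0\le j\le J$, take the next unused starting state in the list of $B_j(X)$, from a pool reserved for $(\mathbf j,l,j)$. Restart $m$ times from this state, and let $g_{l,j}$ be the level-$j$ histogram of the successors.
- If $j>J$, restart $m$ times from $X$ itself and form the same histogram.

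The trial outputs
$$Z=\int w_k(X,y)\prod_{l=1}^k(g_{l,j_l}-g_{l,j_l-1})(y)\,dy.\tag{5}$$
We estimate $T_{\mathbf j}$ by the average of $M=\lceil\lambda b^2/\epsilon^2\rceil$ trials. If $k\ge3$, we take $\lambda=\delta$. If $k=2$, the fine indices are the pairs $(j,j)$ with $J<j\le J'$, where $J'$ is the last level with $a_{J'}^2>\epsilon$. For these we take
$$\lambda_j=\begin{cases}(j-J)^2,&\gamma<4,\\\ln N,&\gamma=4,\\(J'+1-j)^2,&\gamma>4.\end{cases}\tag{6}$$

The final estimate is minus the sum of all these estimates, truncated to $[-\ln f_U,0]$. If a list is too short, or more than $\nu_j$ of its entries are requested, the output is $0$.

## IV. Convergence Analysis

**Assumption 1.** *For fixed $0<s\le1$, $L>0$ and $0<f_L<1$:*

*(a) The state space is $S=[0,1]^d$;*

*(b) $p(x,y)\ge f_L$;*

*(c) $|p(x,y)-p(x',y')|\le L\|(x,y)-(x',y')\|^s$.*

For $s=1$, these are the conditions of [1] on the cube. They imply that $p$ and $\pi$ lie between $f_L$ and $f_U:=1+Ld^{s/2}$. By (b), the law of the chain after $t$ free steps is within $(1-f_L)^t$ of $\pi$ in total variation.

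Let $\mathcal M(N,R)$ be the infimum over $(N,R)$-schemes of the supremum of $\mathbb E(\hat h-\bar h)^2$ over all initial laws and all $p$ satisfying Assumption 1. Define
$$\rho=\begin{cases}N^{-\frac{4-\gamma}{3\gamma+4}}R^{-\frac{2\gamma}{3\gamma+4}},&\gamma<4,\\[2pt]R^{-\frac4{\gamma+4}},&\gamma\ge4,\end{cases}$$
with $\rho=\infty$ if $R=0$.

**Theorem 1.** *For all $0\le R\le N$,*
$$\mathcal M(N,R)\gtrsim N^{-1}+\min\{N^{-\frac4{\gamma+2}},\rho^2\}.\tag{7}$$

**Theorem 2.** *Let $\rho'=\rho$ if $\gamma\ne4$, and $\rho'=\rho\ln N$ if $\gamma=4$. For all $0\le R\le N$, there is a choice of $\epsilon$ for which the method of Section III is an $(N,R)$-scheme and satisfies*
$$\mathbb E(\hat h-\bar h)^2\lesssim N^{-1}+\min\{N^{-\frac4{\gamma+2}},\rho'^2\},\tag{8}$$
*uniformly over initial laws and over $p$ satisfying Assumption 1.*

The proofs are in Appendices A and B. The rate can be understood one resolution at a time. Details of amplitude $a$ on $K=a^{-\gamma}$ bins contribute at most about $a^2$ to $\bar h$. The free run estimates this contribution with error $K/N$. Measuring it at one state takes about $\sqrt K/a^2$ restarts, so averaging over as many states as the budget allows gives error $aK^{1/4}/\sqrt R$. The nonparametric part of the root mean square error is
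$$\max_a\ \min\{a^2,\ K/N,\ aK^{1/4}/\sqrt R\}.$$
If $\gamma>4$, the third expression grows as the resolution becomes finer, and the maximum is reached where the error equals the whole contribution $a^2$. If $\gamma<4$, it shrinks. Once restarts are useful, the maximum is then reached where the last two expressions meet. At this resolution the details can be detected, and the difficulty is to learn what fraction of the states carry them.

## V. Examples

Table I evaluates the theorems for Lipschitz densities, the case treated in [1].

| $d$ | Bound in [1] | $\mathcal M(N,0)$ | No gain for $R$ up to | $\mathcal M(N,N)$ |
|---|---|---|---|---|
| 1 | $N^{-2/3}\ln^2N$ | $N^{-1}$ | $N$ | $N^{-1}$ |
| 2 | $N^{-1/2}\ln^2N$ | $N^{-1}$ | $N$ | $N^{-1}$ |
| 3 | $N^{-1/3}$ | $N^{-4/5}$ | $N^{7/10}$ | $N^{-1}$ |
| 4 | $N^{-1/4}$ | $N^{-2/3}$ | $N^{2/3}$ | between $N^{-1}$ and $N^{-1}\ln^2N$ |
| $\ge5$ | $N^{-1/d}$ | $N^{-4/(d+2)}$ | $N^{(d+4)/(2d+4)}$ | $N^{-8/(d+4)}$ |

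*TABLE I. Orders of the mean square error under Assumption 1 with $s=1$.*

For $d=3$ and $s=1$, the complete answer is
$$\mathcal M(N,R)\asymp\begin{cases}N^{-4/5},&R\le N^{7/10},\\N^{-2/13}R^{-12/13},&N^{7/10}\le R\le N^{11/12},\\N^{-1},&R\ge N^{11/12}.\end{cases}$$
For instance, take $R=N^{11/12}$. The free run alone has minimax error of order $N^{-4/5}$, and $R$ simulator calls alone have error of order $N^{-11/12}$. Together they achieve $N^{-1}$. For general $2<\gamma<4$, the rate $N^{-1}$ is attainable exactly when $R\gtrsim N^{(5\gamma-4)/(4\gamma)}$.

## VI. Conclusion

We have determined the value of restarts for entropy rate estimation on the cube, for Hölder transition densities of order $s\le1$ that are bounded away from zero. Returning to previously observed states achieves the same rate as adaptively choosing arbitrary ones, apart from a possible logarithmic factor at $d=4s$. That factor remains open, as do smoothness above one and adaptation to unknown $s$.

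## Appendix A: Proof of Theorem 1

For the term $N^{-1}$, take $p(x,y)=1+\vartheta\cos(2\pi y_1)$. The observations $Y_1,\dots,Y_N$ are then i.i.d. under every scheme. Fix a small $\vartheta_0>0$. The values $\vartheta_0$ and $\vartheta_0+cN^{-1/2}$ give laws with relative entropy at most $1/8$, and entropy rates that differ by order $N^{-1/2}$. The two-point method gives $\mathcal M\gtrsim N^{-1}$.

It remains to prove $\mathcal M\gtrsim e^2$, where $e=\min\{N^{-2/(\gamma+2)},\rho\}$. We may assume $e\ge N^{-1/2}$.

### A. Construction

Fix a level with $K$ bins $B_1,\dots,B_K$, and let $a=K^{-1/\gamma}$. Choose nonzero smooth functions $\psi,\chi$, bounded by one and supported in the interior of the unit cube. Take $\psi$ even and $\chi$ odd under reflection through the center. Let $\psi_i,\chi_i$ be their rescaled copies on $B_i$. For $\omega_i\in\{0,1\}$ and $\theta_{ik}\in\{-1,1\}$, set
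$$p(x,y)=1+c_0a\sum_{i,k}\omega_i\theta_{ik}\psi_i(x)\chi_k(y).$$
The summands have disjoint supports, so Assumption 1 holds for a sufficiently small constant $c_0\le1/2$.

The stationary density has the form $1+\sum_kc_k\chi_k$. For $x\in B_i$,
$$\int\phi(p(x,y))\,dy=\omega_i\int\phi(1+c_0a\psi_i(x)\chi(z))\,dz.$$
This function is even about the center of $B_i$, and hence orthogonal to $\chi_i$. Therefore
$$\bar h=-\frac HK\sum_i\omega_i,\qquad H=\iint\phi(1+c_0a\psi(x)\chi(z))\,dx\,dz\asymp a^2.\tag{9}$$

For $0\le\eta\le1/4$, let the $\theta_{ik}$ be uniform signs and the $\omega_i$ be Bernoulli$(1/2+\eta)$, all independent. Let $Y_0$ be uniform. Denote by $P_\eta$ the resulting law of the data, including the random seed of the scheme.

**Lemma 1.** *For every $(N,R)$-scheme,*
$$D(P_0\|P_\eta)\lesssim\eta^2\left(\frac{N^2a^4}{K^2}+\frac{Na^4}K+\frac{Ra^2}{\sqrt K}\right).\tag{10}$$

*Proof.* All expectations are taken under the prior with $\eta=0$. A step from $x\in B_i$ to $y\in B_k$ contributes the likelihood factor $1+\omega_i\theta_{ik}\zeta$, where $\zeta=c_0a\psi_i(x)\chi_k(y)$. The choice of $x$ contributes no factor that depends on the parameters. Thus the posterior is a product over $i$, and given $\omega_i=1$ it is also a product over $k$.

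At any time, let $\beta_i$ be the posterior probability that $\omega_i=1$. Let $\tau_{ik}$ be the posterior mean of $\theta_{ik}$ given $\omega_i=1$. At the end of the experiment,
$$\frac{dP_\eta}{dP_0}=\prod_i\left(1+4\eta(\beta_i-\tfrac12)\right).$$
Since $\mathbb E\beta_i=1/2$ and $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$,
$$D(P_0\|P_\eta)\le16\eta^2\sum_i\mathbb E(\beta_i-\tfrac12)^2.\tag{11}$$

Consider a step from $B_i$. Given the past, its successor has density $1+\beta_i\tau_{ik}\zeta$ on $B_k$. The function $\zeta$ integrates to zero on each bin, so the bin of the successor is uniform and independent of the past. If that bin is $B_k$, Bayes' rule changes only $\beta_i$ and $\tau_{ik}$, by
$$\Delta\beta_i=\frac{\beta_i(1-\beta_i)\tau_{ik}\zeta}{1+\beta_i\tau_{ik}\zeta},\qquad\Delta\tau_{ik}=\frac{(1-\tau_{ik}^2)\zeta}{1+\tau_{ik}\zeta}.$$
Put $V=\sum_k\tau_{ik}^2$. Then $\Delta V=2\tau_{ik}(1-\tau_{ik}^2)\zeta+O(a^2)$. Write $\mathbb E'$ for expectation given the past. The predictive density is $1+O(a)$, so
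$$\mathbb E'(\Delta\beta_i)^2\le\frac{Ca^2V}K,\qquad|\mathbb E'\Delta V|\le Ca^2,\qquad\mathbb E'\Delta(V^2)\le C_1a^2(V+a^2).\tag{12}$$

We next control the sum of $V$ over adaptively chosen visits. Let $m$ be the number of steps taken from $B_i$ so far, and define
$$G=2mV-\frac{V^2}{C_1a^2}.$$
Initially $G=0$, and completing the square gives $G\le C_1a^2m^2$. At a step from $B_i$, we have $\Delta(mV)=V+(m+1)\Delta V$. Hence (12) gives
$$\mathbb E'\Delta G\ge V-Ca^2(m+1).\tag{13}$$
Steps from other bins leave $G$ unchanged.

Let $n_i$ be the total number of steps from $B_i$, and put $n_0=\lceil\sqrt K/a^2\rceil$. Let $\sigma$ be the time of the $n_0$-th such step, or $N$ if there are fewer. Summing (13) up to this bounded stopping time gives
$$\mathbb E\sum_{t\le\sigma:\,X_t\in B_i}V(t-1)\le Ca^2\,\mathbb E\min(n_i,n_0)^2.$$
Since $\beta_i$ is a martingale, (12) now implies
$$\mathbb E(\beta_i(\sigma)-\tfrac12)^2\le\frac{Ca^4}K\,\mathbb E\min(n_i,n_0)^2.$$
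Also, $\beta_i(N)=\beta_i(\sigma)$ unless $n_i>n_0$. Consequently
$$\mathbb E(\beta_i(N)-\tfrac12)^2\le C\,\mathbb E\min(n_i^2/n_0^2,1).\tag{14}$$

Finally, $n_i\le F_i+R_i$, where $F_i=\#\{0\le t<N:Y_t\in B_i\}$ and $R_i$ counts restarts in $B_i$. Under every scheme, $F_i$ is Binomial$(N,1/K)$ and $\sum_iR_i\le R$. Using
$$\min(n_i^2/n_0^2,1)\le2F_i^2/n_0^2+2R_i/n_0,$$
we find that the sum of (14) over $i$ is at most $C\{(N^2/K+N)/n_0^2+R/n_0\}$. Substitution in (11) proves (10). ∎

### B. Choice of Resolution

Suppose that $D(P_0\|P_\eta)\le1/8$ and $\eta^2K\ge32$. By Pinsker's inequality, every test between the two priors has error probability at least $3/8$ under one of them. By Chebyshev's inequality, $K^{-1}\sum_i\omega_i$ is within $\eta/4$ of its mean with probability at least $7/8$ under either prior.

Apply these facts to the test that compares $\hat h$ with $-H(1+\eta)/2$. By (9), under one of the priors, $|\hat h-\bar h|\ge\eta H/4$ with probability at least $1/4$. Hence
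$$\mathcal M(N,R)\gtrsim\eta^2a^4.\tag{15}$$

If $\gamma\ge4$, choose the first level with $a^2\le e$. The definition of $e$ gives $Na^{\gamma+2}\le1$ and $Ra^{2+\gamma/2}\le1$. All three terms in parentheses in (10) are then at most one. A small constant $\eta$ satisfies both conditions, because $K\to\infty$.

If $\gamma<4$, choose the first level with $K\ge Ne$, and let $\eta=c_1e/a^2$. Since $e\le N^{-2/(\gamma+2)}$, we have $a^2\asymp(Ne)^{-2/\gamma}\ge e$. Thus $\eta\le1/4$ for small $c_1$. The bound (10) becomes
$$Cc_1^2\left(1+e+Re^2(Ne)^{\frac{4-\gamma}{2\gamma}}\right).$$
The last term in parentheses is at most one because $e\le\rho$. The relative entropy is therefore at most $1/8$ for small $c_1$. Moreover, $e\ge N^{-1/2}$ gives
$$\eta^2K\asymp e^2(Ne)^{1+4/\gamma}\ge N^{2/\gamma-1/2}\to\infty.$$

In both cases $\eta a^2\asymp e$, so (15) proves the theorem. ∎

## Appendix B: Proof of Theorem 2

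### A. Two Variance Bounds

**Lemma 2.** *Over $m$ consecutive transitions of the stationary chain, the average of $F(X_t,Y_t)$ has variance at most $C\|F\|_2^2/m$.*

*Proof.* Let $P$ be the transition operator, and put $G(x)=\int F(x,y)p(x,y)\,dy-\mathbb EF$. Since $p\le f_U$, we have $\|PG\|_\infty\le C\|F\|_2$. Since $G$ has stationary mean zero and $p\ge f_L$, it follows that $\|P^{t-1}G\|_\infty\le C(1-f_L)^{t-2}\|F\|_2$ for $t\ge2$. The covariance at lag $t\ge2$ is thus at most $C(1-f_L)^{t-2}\|F\|_2^2$ in absolute value. Cauchy–Schwarz handles lags zero and one. ∎

**Lemma 3.** *Let $v_1,\dots,v_k$, with $k\le r$, be independent random functions on a unit cube. Suppose that $v_l$ is constant on each cell of a fixed partition into $G_l$ cells of equal volume, that $\|\mathbb Ev_l\|_\infty\le C\alpha_l$, and that*
$$\operatorname{Var}\int\varphi v_l\le C\|\varphi\|_2^2/m\quad\text{for all }\varphi.\tag{16}$$
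*Then, for every fixed $w$,*
$$\operatorname{Var}\int w\prod_lv_l\lesssim\|w\|_2^2\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}m^{-|I|}\prod_{l\notin I}\alpha_l^2\Big(\prod_{l\in I}G_l\Big)^{1-1/|I|}.$$

*Proof.* Put $\xi_l=v_l-\mathbb Ev_l$. Applying (16) to the normalized indicator of a cell gives $\mathbb E\xi_l(z)^2\le CG_l/m$ at every point $z$.

Expand the product according to the set $I$ of factors in which $\xi_l$ is chosen. In the term for $I\neq\emptyset$, pick $l^*\in I$ with the largest $G_l$. Condition on the other factors and apply (16) to $\xi_{l^*}$. By independence, the second moment of this term is at most
$$\frac Cm\|w\|_2^2\prod_{l\notin I}\alpha_l^2\prod_{l\in I\setminus\{l^*\}}\frac{G_l}m.$$
The claim follows from $G_{l^*}\ge(\prod_{l\in I}G_l)^{1/|I|}$. ∎

### B. Reductions

Both $\hat h$ and $\bar h$ lie in $[-\ln f_U,0]$. We may therefore change the experiment on an event of probability $O(1/N)$. We make three such changes.

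First, the discarded steps put the blocks and single transitions within total variation distance $N(1-f_L)^{\ln^2N}$ of independent stationary copies. We treat them as independent and stationary.

Second, we extend each pool to an infinite i.i.d. sequence. Its lists are then independent i.i.d. sequences, with starting law $\pi(\cdot\mid B)$ in the list of $B$. Since $\nu_j\ge N^c$ for $j\le J$, Chernoff's bound shows that the actual pools contain the first $\nu_j$ entries of all their lists, except with probability $O(1/N)$.

For a fine index, $b<a_J^2\le N^{-1/\gamma}$, and hence $M\le N^{1-2/\gamma+o(1)}=o(n)$. So there are enough anchors. The number of requests to a level-$j$ list is binomial with mean at most $f_UM/K_j\le\nu_j/2$. A second Chernoff bound shows that no list receives more than $\nu_j$ requests, with the same exceptional probability.

Third, $\mathbb E\hat p_j=p_j$, and $\nu_{j_0}\delta^2/K_{j_0}^2\ge N^{7/10-o(1)}$. Hoeffding's inequality and Assumption 1(c) give $\|\tilde p-p\|_\infty\le C\delta$, except with probability $O(1/N)$. From now on we condition on a pilot with this property.

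### C. Dropped Terms

The Taylor remainder is $O(\delta^{r+1})=O(N^{-1/2})$. Assumption 1(c) gives $\|p_j-p\|_\infty\le Ca_j$. Thus $\|u_j\|_\infty\le Ca_j$ and $|T_{\mathbf j}|\le CA$.

The dropped terms with $k=2$ form a geometric series of sum $O(\epsilon)$. Those with $k\ge3$ have $A\le\epsilon\delta^{1/2}$. At most $(t+1)^r$ indices of a given length have entry sum $t$, so these terms contribute $O(\epsilon\delta^{1/2}(\ln N)^r)=o(\epsilon)$.

For an index $\mathbf j$ and $I\subseteq\{1,\dots,k\}$, write $A_I=\prod_{l\in I}a_{j_l}$. The largest entry $j^*$ occurs at least twice and every $a_{j_l}\le\delta$, so $a_{j^*}^2\ge b$. In particular, $j^*\le J$ for a coarse index. We also have
$$A_I^2\ge b\ \ (|I|=1),\qquad A_I\ge b\ \ (|I|=2),\qquad A_I\ge\delta b\ \ (|I|\ge3).\tag{17}$$

### D. Coarse Terms

The average of (2) is unbiased for $\mu(w_0+w_1u)$. Its variance is $O(1/N)$ by Lemma 2.

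Next consider $k=2$. Let $\pi_J$ be the bin average of $\pi$ at level $J$, and put $v=\pi_J(p_J-\tilde p)$. By orthogonality, the coarse terms sum to
$$Q=\mu\big(w_2(p_J-\tilde p)^2\big)=\int w_2v^2/\pi_J.$$
Each $\hat v$ has mean $v$, and $\|v\|_\infty\le C\delta$. Let $\bar\varphi$ be the average of $\varphi$ over products of level-$J$ bins. Then $\int\varphi\hat v$ is the block average of
$$\bar\varphi(X_t,Y_t)-\int(\bar\varphi\tilde p)(X_t,y)\,dy.$$
So (16) holds with $m=N$ by Lemma 2. Lemma 3 gives
$$\operatorname{Var}(\hat Q\mid\hat\pi)\lesssim\delta^2/N+K_J^2/N^2\lesssim\epsilon^2.$$

To control the conditional mean, use
$$\frac1{\max(\hat\pi,f_L/2)}-\frac1{\pi_J}=-\frac{\hat\pi-\pi_J}{\pi_J^2}+O\big((\hat\pi-\pi_J)^2\big).$$
Integrated against $w_2v^2$, the linear part has mean zero and variance $O(\delta^4/n)$. The binomial fourth moment gives $\mathbb E(\hat\pi(x)-\pi_J(x))^4\lesssim K_J^2/n^2$, so the remainder has second moment $O(\delta^4K_J^2/n^2)$. Both are $o(\epsilon^2)$. Hence $\mathbb E(\hat Q-Q)^2\lesssim\epsilon^2$.

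Now let $k\ge3$. The estimator (4) is unbiased. With $\bar\varphi$ now averaged at level $j$,
$$\int\varphi\hat p_j=\frac1{K_j\nu_j}\sum_B\sum_{i\le\nu_j}\bar\varphi(B,Y_{B,i}),$$
where the successors $Y_{B,i}$ are independent with densities at most $f_U$. Thus each factor in (4) satisfies (16) with $m=n$.

We have $\mathbb E\|\hat\pi\|_2^2\le C$, and the conditional mean of (4) given $\hat\pi$ has variance $O(\delta^2/n)$. Apply Lemma 3 conditionally on $\hat\pi$, with $\alpha_l=a_{j_l}$ and $G_l=a_{j_l}^{-2\gamma}$. By (17) and $b\ge a_J^2$, a set $I$ of size $t$ contributes at most a constant times
$$\frac{\delta^2}n\ \ (t=1),\qquad\frac{\delta^2K_J^2}{n^2}\ \ (t=2),\qquad\frac{\delta^{-2\gamma}K_J^{4-4/t}}{n^t}\ \ (t\ge3).$$
Here $K_J\lesssim N\epsilon$ and $\delta^{-2\gamma}\le N^{1/5}$. For $t\ge3$ we have $t+4/t\ge13/3$, so the last expression is at most $N^{1/5-1/3+o(1)}\epsilon^2$. Thus $\operatorname{Var}\hat T_{\mathbf j}\le N^{-c}\epsilon^2$. There are only polylogarithmically many such indices, so their total mean square error is $o(\epsilon^2)$.

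### E. Fine Terms

The trials for an index are i.i.d. Given the anchor $X$, the factors in (5) are independent with means $u_{j_l}(X,\cdot)$. Since $X\sim\pi$, we have $\mathbb EZ=T_{\mathbf j}$.

Now condition also on all the states from which the trial restarts. The state used for $g_{l,j}$ lies in $B_j(X)$, so the conditional mean of $g_{l,j}$ is within $Ca_j$ of $p(X,\cdot)$. The same bound holds for $\tilde p(X,\cdot)$ when $j=j_0-1$. Therefore the $l$-th factor has mean bounded by $Ca_{j_l}$. It also satisfies (16), because each random histogram uses $m$ i.i.d. samples from a bounded density. Lemma 3 with $G_l=a_{j_l}^{-\gamma}$ yields
$$\mathbb EZ^2\lesssim A^2\Big(1+\sum_{I\ne\emptyset}m^{-t}A_I^{-2-\gamma(1-1/t)}\Big),\qquad t=|I|.$$

Every summand is at most one. For $t=1,2$, this follows from (17) and $m\ge b^{-1-\gamma/4}$. For $t\ge3$, note that $b^{1/8}\le N^{-1/(8\gamma)}\le\delta$, so $A_I\ge b^{9/8}$. The claim then follows from
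$$\frac2t+\frac{\gamma(t-1)}{t^2}\le\frac89\Big(1+\frac\gamma4\Big).$$
Hence $\mathbb EZ^2\lesssim A^2$.

The average of $M$ trials has variance $O(\delta\epsilon^2)$ if $k\ge3$, and $O(\epsilon^2/\lambda_j)$ if $k=2$. These averages are independent and unbiased, and $\sum_j1/\lambda_j\le C$ by (6). Their total variance is therefore $O(\epsilon^2)$. Combining Subsections B–E gives
$$\mathbb E(\hat h-\bar h)^2\lesssim\epsilon^2.\tag{18}$$

### F. Number of Restarts

For every fine index, $\lambda b^2/\epsilon^2\ge1$. The index therefore uses at most
$$2rmM\lesssim\lambda\epsilon^{-2}b^{1-\gamma/4}$$
restarts, where $\epsilon<b<a_J^2\le(N\epsilon)^{-2/\gamma}$. Summing over $k=2$ with the weights (6) gives $O(\Gamma(\epsilon))$, where
$$\Gamma(\epsilon)=\begin{cases}\epsilon^{-2}(N\epsilon)^{-\frac{4-\gamma}{2\gamma}},&\gamma<4,\\\epsilon^{-2}\ln^2N,&\gamma=4,\\\epsilon^{-1-\gamma/4},&\gamma>4.\end{cases}$$
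The indices with $k\ge3$ add $O(\delta(\ln N)^r\Gamma(\epsilon))=o(\Gamma(\epsilon))$. If $\epsilon=\epsilon_0$, then $a_J^2\le\epsilon$, so there are no fine indices and no restarts.

For $R\ge1$, the function $\Gamma$ is a decreasing power of $\epsilon$ with $\Gamma(\rho')=R$. Choose
$$\epsilon=\min\{\epsilon_0,\ \max(N^{-1/2},C_2\rho')\}$$
with $C_2$ sufficiently large. For every $R\ge0$, the method then uses at most $R/2$ restarts and at most $N/2$ free steps. It is thus an $(N,R)$-scheme, and (18) gives (8). ∎
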